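\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\om}{\omega}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ddt}{\tfrac{d}{dt}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\title{On orbital stability of a circular motion of the Dubins car
under partially stabilizing feedback: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Angelchev-Shiryaev, Aleshin,
Shiriaev, Shamanaev, and Freidovich on the torque-controlled Dubins car.
Suppose that a $C^1$ state feedback preserves a circular motion and makes its
five-dimensional transverse linearization quadratically stable on an invariant
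subspace of dimension three. Then the motion is orbitally stable among motions
that obey the no-slip constraint, and its orbit exponentially attracts the
nearby ones that have the nominal speed. We obtain both conclusions from one
estimate, by a dimension count and the mean value inequality. We also show that
the no-slip constraint cannot be dropped.
\end{abstract}

\section{Introduction and Problem Settings}\label{sec:intro}

Orbital stability of a periodic motion of a controlled mechanical system is
usually deduced from asymptotic stability of its transverse linearization; see,
for example, \cite{Urabe,SFG}. For a circular motion of the torque-controlled
Dubins car, no feedback makes this linearization asymptotically stable.
Angelchev-Shiryaev et al.\ \cite[Theorem~3.1]{Source} found that it is enough to
stabilize three of its five directions.

Their proof is the only one we know of. It integrates the open-loop
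linearization explicitly, turns the unbounded fundamental matrix into a
nonlinear change of variables, and works out the new variables and their
dynamics in six auxiliary claims. It then applies a Floquet--Lyapunov
transformation and estimates the derivative of a Lyapunov function. The proof
given here needs none of these constructions. It has two parts:
\begin{itemize}
\item a decaying solution of the linearization has neither slip nor speed
error, so a dimension count identifies the stable subspace;
\item over a suitable fixed time, the nonlinear flow therefore halves the three
remaining errors, up to a term proportional to the constant speed error.
\end{itemize}
The only result quoted in the proof is the differentiable dependence of
solutions on initial data. The proof also covers feedback laws for which an
intermediate step of \cite{Source} fails; see Remark~\ref{rem:gap}.

The underlying ideas have precedents. Conservation of the constraint and of the
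speed, and their link with the two uncontrollable directions, are observed in
\cite{Source}. Restricting a system to a level set of its first integrals and
applying the Andronov--Witt theorem there is classical; see
\cite[Section~4]{Tudoran} for an instance. Passing to nearby level sets belongs
to the theory of stability under persistent perturbations \cite{Malkin} and of
reduction principles \cite{EM}. Our estimate is of input-to-state type; such
estimates for periodic orbits of $C^2$ vector fields are derived in \cite{VRP}
from forced Poincar\'e maps. We do not invoke these results. A single induction,
of the kind familiar from proofs of stability by first approximation, treats
the nominal level set and its neighbors together.

The rest of this section fixes the model and the problem.
Section~\ref{sec:transverse} deals with the linearization,
Section~\ref{sec:main} states the theorem, Section~\ref{sec:example} gives an
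example, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.
Appendices~\ref{app:coord}--\ref{app:main} contain the whole proof of the
theorem.

\subsection{Dynamics of the car}

The car has position $(x,y)\in\mathbb R^2$, heading $\theta\in\mathbb S^1$, and
state $X=[\theta;x;y;\dot\theta;\dot x;\dot y]$. Norms are Euclidean, with
differences of headings taken modulo $2\pi$. Introduce the longitudinal and
lateral velocities
\[
 v\triangleq\dot x\cos\theta+\dot y\sin\theta,\qquad
 w\triangleq\dot y\cos\theta-\dot x\sin\theta .
\]
Thus $[\dot x;\dot y]=R(\theta)[v;w]$, where $R(\theta)$ is the rotation through
the angle $\theta$. The model of \cite{Source}, with moment of inertia $J>0$ and
control torque $u$, is
\begin{equation}\label{model}
 \ddot x=-v\dot\theta\sin\theta,\qquad
 \ddot y=v\dot\theta\cos\theta,\qquad
 J\ddot\theta=u .
\end{equation}
Along its solutions, for any input,
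\begin{equation}\label{vw}
 \dot v=\ddot x\cos\theta+\ddot y\sin\theta+w\dot\theta=w\dot\theta,\qquad
 \dot w=\ddot y\cos\theta-\ddot x\sin\theta-v\dot\theta=0 .
\end{equation}
A state is \emph{feasible} if it satisfies the no-slip constraint $w=0$. As in
\cite[Section~1.1]{Source}, the \emph{motions of the car} are the solutions of
\eqref{model} with feasible initial states. By \eqref{vw}, they have $w\equiv0$
and constant $v$.

\subsection{The circular motion and problem formulation}

Fix a radius $r>0$, an angular velocity $\om\ne0$, and a phase $\theta_0^*$. The
nominal motion is $X^*(t)=\gamma(\theta^*(t))$, where
$\theta^*(t)=\om t+\theta_0^*$ and
\begin{equation}\label{nominal}
 \gamma(\theta)\triangleq
 [\theta;\ r\sin\theta;\ -r\cos\theta;\ \om;\ r\om\cos\theta;\ r\om\sin\theta].
\end{equation}
It solves \eqref{model} with $u=0$, its period is $T=2\pi/|\om|$, and its orbit
is $\Gamma^*=\gamma(\mathbb S^1)$. Throughout, $u=U(X)$ is a feedback law of
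class $C^1$ near $\Gamma^*$ for which $X^*(t)$ is a closed-loop solution; that
is, $U=0$ on $\Gamma^*$.

The perturbed motions in \cite[Theorem~3.1]{Source} are motions of the car, and
the proof there uses $w\equiv0$. The theorem would be false for arbitrary
solutions of \eqref{model}.

\begin{lemma}\label{lem:slip}
Whatever the input, no solution of \eqref{model} with $w(0)\neq0$ satisfies
$\dist\{X(t),\Gamma^*\}\le|\om|/2$ for all $t\ge0$.
\end{lemma}

The problem is therefore to bound $\dist\{X(t),\Gamma^*\}$ for feasible initial
states near $\Gamma^*$.

\section{Transverse coordinates and their variational dynamics}
\label{sec:transverse}

The hypothesis of \cite{Source} concerns the transverse coordinates
\begin{equation}\label{Xperp}
 X_\bot\triangleq\bigl[x-r\sin\theta;\ \ y+r\cos\theta;\ \
 \dot x-r\dot\theta\cos\theta;\ \ \dot y-r\dot\theta\sin\theta;\ \
 \dot\theta-\om\bigr].
\end{equation}
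\begin{enumerate}
\item[(PL)] The closed-loop dynamics of $X_\bot$, linearized along $X^*(t)$, is
quadratically stable on some three-dimensional invariant subspace.
\end{enumerate}
The subspace may depend on time. We use only one consequence of (PL): the
linearization has three linearly independent solutions that tend to zero as
$t\to+\infty$.

We keep three components of $X_\bot$ and replace the other two by the speed
error and the slip:
\[
 \xi\triangleq[x-r\sin\theta;\ y+r\cos\theta;\ \dot\theta-\om],\qquad
 \sigma\triangleq v-r\om,\qquad E\triangleq[\xi;\sigma;w].
\]

\begin{lemma}\label{lem:coord}
The variables $(\theta,E)$ are smooth coordinates on the state space, and
\begin{equation}\label{dist}
 \|X-\gamma(\theta)\|=\|E\|,\qquad X_\bot=S(\theta)E,
\end{equation}
where the matrix $S(\theta)$ is smooth, $2\pi$-periodic, and invertible. In
these coordinates the closed-loop system has the form
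\begin{equation}\label{closed}
 \dot\theta=\om+\xi_3,\qquad \dot\xi=f(\theta,\xi,\sigma,w),\qquad
 \dot\sigma=(\om+\xi_3)w,\qquad \dot w=0,
\end{equation}
where $f$ is of class $C^1$ and $f(\theta,0,0,0)\equiv0$.
\end{lemma}

Since $f(\theta,0,0,0)\equiv0$, the variation of $\theta$ does not enter the
linearized equations for $E$ along the nominal motion. They read
\begin{equation}\label{lin}
 \ddt\de\xi=A(t)\de\xi+b(t)\de\sigma+c(t)\de w,\qquad
 \ddt\de\sigma=\om\,\de w,\qquad \ddt\de w=0,
\end{equation}
where $A$, $b$, $c$ are the derivatives of $f$ with respect to $\xi$, $\sigma$,
$w$ at $(\theta^*(t),0,0,0)$. There is no need to compute them. Define the
$3\times3$ matrix $\Psi(t)$ by $\dot\Psi=A(t)\Psi$, $\Psi(0)=I$.

\begin{lemma}\label{lem:count}
If {\rm(PL)} holds, then $\Psi(t)\to0$ as $t\to+\infty$.
\end{lemma}

\section{Main Result}\label{sec:main}

Statements 1 and 2 below are those of \cite[Theorem~3.1]{Source}. Both follow
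from the estimate \eqref{estimate}.

\begin{theorem}\label{thm:main}
Let $r>0$ and $\om\neq0$, and let $u=U(X)$ be a $C^1$ feedback law for
\eqref{model} that vanishes on $\Gamma^*$ and satisfies {\rm(PL)}. Then there
are a neighborhood $\mathcal O$ of $\Gamma^*$ and constants $C,\lambda>0$ such
that every closed-loop solution with a feasible initial state
$X_0\in\mathcal O$ exists for all $t\ge0$ and satisfies
\begin{equation}\label{estimate}
 \dist\{X(t),\Gamma^*\}\le
 C\bigl(e^{-\lambda t}\|\xi(0)\|+|v(0)-r\om|\bigr),\qquad t\ge0 .
\end{equation}
In particular:
\begin{enumerate}
\item The nominal motion is orbitally stable: for each $\ep>0$ there is $\de>0$
such that $\dist\{X(t),\Gamma^*\}<\ep$ for all $t\ge0$ whenever $X_0$ is
feasible and $\|X_0-X^*(0)\|<\de$.
\item If $X_0\in\mathcal O$ is feasible and
$\sqrt{\dot x_0^2+\dot y_0^2}=r|\om|$, then $\dist\{X(t),\Gamma^*\}$ tends to
zero exponentially.
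\end{enumerate}
\end{theorem}

\begin{rem}
One may also let $U$ depend on the unwrapped heading $\theta\in\mathbb R$,
provided that its restriction to $w=0$ is $2\pi$-periodic. The proof is
unchanged: Lemma~\ref{lem:count} uses no bound on $c(t)$, and the rest of the
argument takes place on $w=0$. This covers the explicit controller in
\cite[Eq.~(28)]{Source}, whose non-periodic part is a multiple of $\theta w$.
\end{rem}

\section{An Illustrative Example}\label{sec:example}

Consider a torque version of the circular steering law of \cite{SPL}:
\begin{equation}\label{example}
 u=J\bigl[k_1(x\cos\theta+y\sin\theta)-k_2(\dot\theta-\om)\bigr].
\end{equation}

\begin{lemma}\label{lem:example}
For all $r>0$, $\om\ne0$, and $k_1,k_2>0$, the feedback law \eqref{example}
vanishes on $\Gamma^*$ and satisfies {\rm(PL)}.
\end{lemma}

Hence Theorem~\ref{thm:main} applies. Since \eqref{example} does not contain
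$r$, replacing $r$ in \eqref{nominal} by any $r'>0$ gives another closed-loop
motion of the car. Along it, $\sigma=(r'-r)\om$ and $\|\xi(t)\|\equiv|r'-r|$.
Thus a speed error can leave a permanent error in $\xi$ of the same order.

\begin{rem}\label{rem:gap}
The proof in \cite[Appendix~H]{Source} asserts that three coordinates
$z_1,z_2,z_3$ decay exponentially along every nearby motion of the car, even if
$\sigma\ne0$. On feasible states, the third of them is
$z_3=J(\dot\theta-v/r)$. On the circles just described it equals the constant
$-J\sigma/r$, so the assertion does not follow from (PL). The expansion of $U$
used there leaves out the value of $U$ at $z_1=z_2=z_3=0$, $\sigma\ne0$. The
statement of the theorem is unaffected; in our proof, this contribution is
absorbed by the term $L|\sigma|$ in \eqref{step}.
\end{rem}

\section{Concluding Remarks}\label{sec:conclusion}

The two directions that feedback cannot stabilize are the slip and the speed
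error. Along a motion of the car, the first is zero and the second is a constant
parameter. Condition (PL) forces the linearization to decay in the remaining
three directions, and the mean value inequality carries this decay over to the
nonlinear system, up to an error proportional to the parameter. The form of $f$
in \eqref{closed} is never used, so the same argument is available for other
constrained systems that can be written in this form.

\begin{thebibliography}{9}

\bibitem{Urabe}
M.~Urabe. \emph{Nonlinear Autonomous Oscillations}. Academic Press, New York,
1967.

\bibitem{SFG}
A.S.~Shiriaev, L.B.~Freidovich, and S.V.~Gusev. Transverse linearization for
controlled mechanical systems with several passive degrees of freedom.
\emph{IEEE Trans.\ Autom.\ Control}, 55(4):893--906, 2010.

\bibitem{Source}
A.~Angelchev-Shiryaev, P.E.~Aleshin, A.S.~Shiriaev, P.A.~Shamanaev, and
L.B.~Freidovich. On orbital stabilization of a circular motion primitive for a
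dynamic extension of the Dubins car model. arXiv:2606.07449, 2026.

\bibitem{Tudoran}
R.M.~Tudoran. Controlling the stability of periodic orbits of completely
integrable systems. arXiv:1311.1184, 2013.

\bibitem{Malkin}
I.G.~Malkin. \emph{Theory of Stability of Motion}. Nauka, Moscow, 1966.
In Russian.

\bibitem{EM}
M.I.~El-Hawwary and M.~Maggiore. Reduction principles and the stabilization of
closed sets for passive systems. arXiv:0907.0686, 2009.

\bibitem{VRP}
S.~Veer, Rakesh, and I.~Poulakakis. Input-to-state stability of periodic orbits
of systems with impulse effects via Poincar\'e analysis. arXiv:1712.03291, 2017.

\bibitem{SPL}
R.~Sepulchre, D.A.~Paley, and N.E.~Leonard. Stabilization of planar collective
motion: All-to-all communication. \emph{IEEE Trans.\ Autom.\ Control},
52(5):811--824, 2007.

\bibitem{Hartman}
P.~Hartman. \emph{Ordinary Differential Equations}. SIAM, Philadelphia, 2002.

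\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:slip}}
\begin{proof}
Along such a solution, $v$ would be bounded and $|\dot\theta-\om|\le|\om|/2$.
But then \eqref{vw} gives
\[
 |v(t)-v(0)|=\Bigl|w(0)\int_0^t\dot\theta(s)\,ds\Bigr|
 \ge\tfrac12|w(0)\om|\,t\to\infty. \qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:coord}}\label{app:coord}
\begin{proof}
From $[\dot x;\dot y]=R(\theta)[r\om+\sigma;w]$ we get
\[
 X=\gamma(\theta)+\bigl[0;\ \xi;\ R(\theta)[\sigma;w]\bigr].
\]
This inverts the map $X\mapsto(\theta,E)$ and gives the first identity in
\eqref{dist}. Similarly,
\[
 X_\bot=\bigl[\xi_1;\ \xi_2;\ R(\theta)[\sigma-r\xi_3;w];\ \xi_3\bigr],
\]
which is an invertible linear function of $E$, smooth and periodic in $\theta$.
The equations for $\sigma$ and $w$ in \eqref{closed} are \eqref{vw}. Finally,
$\dot\xi=\bigl[R(\theta)[\sigma-r\xi_3;w];\ U(X)/J\bigr]$ is a $C^1$ function
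of $(\theta,E)$ that vanishes at $E=0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:count}}
\begin{proof}
Let $\mathcal D$ be the space of solutions of \eqref{lin} that tend to zero.
Since $E=0$ on the nominal motion, \eqref{dist} gives
$\de X_\bot=S(\theta^*(t))\,\de E$. As $S^{-1}$ is bounded, (PL) implies
$\dim\mathcal D\ge3$.

For a solution in $\mathcal D$, the component $\de w$ is constant and tends to
zero, so it vanishes. Then $\de\sigma$ is constant, and it vanishes for the same
reason. Hence $\mathcal D$ lies in the three-dimensional space of solutions
$[\Psi(t)\eta;0;0]$, $\eta\in\mathbb R^3$. The two spaces must coincide, so
$\Psi(t)\eta\to0$ for every $\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the following standard fact \cite[Chapter~V, Theorem~3.1]{Hartman}. The
flow of a $C^1$ vector field is defined on an open set of times and initial
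states and is $C^1$ there, and its derivative with respect to the initial state
solves the variational equation.

\begin{proof}
Put $w=0$ in \eqref{closed}, so that $\sigma$ is constant. Let
$\phi(t,\theta_0,\xi_0,\sigma)$ be the value of $\xi(t)$ on the solution that
starts at $(\theta_0,\xi_0,\sigma)$.

\medskip\noindent
{\bf Step 1: one time interval.}
Every heading $\theta_0$ equals $\theta^*(s)$ for some $s\in[0,T]$, and the
solution that starts at $(\theta_0,0,0)$ is then $X^*(t+s)$. By \eqref{lin},
\[
 \phi(t,\theta_0,0,0)=0,\qquad
 \partial_{\xi_0}\phi(t,\theta_0,0,0)=\Psi(t+s)\Psi(s)^{-1}.
\]
Since $\Psi(s)^{-1}$ is bounded on $[0,T]$, Lemma~\ref{lem:count} provides a
time $t=\tau>0$ at which this matrix has norm at most $1/4$ for all $\theta_0$.

The set $[0,\tau]\times\mathbb S^1$ is compact and $\phi$ is $C^1$ on an open
domain. Hence there are $\rho>0$ and $L\ge1$ such that, for all $\theta_0$,
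$\|\xi_0\|\le\rho$, and $|\sigma|\le\rho$, the solution exists on $[0,\tau]$,
the derivatives $\partial_{\xi_0}\phi$ and $\partial_\sigma\phi$ have norm at
most $L$ there, and $\|\partial_{\xi_0}\phi\|\le1/2$ at $t=\tau$. For these
initial data, the mean value inequality on the segment from $(0,0)$ to
$(\xi_0,\sigma)$ gives
\begin{equation}\label{step}
 \|\xi(\tau)\|\le\tfrac12\|\xi_0\|+L|\sigma|,\qquad
 \max_{0\le t\le\tau}\|\xi(t)\|\le L\|\xi_0\|+L|\sigma| .
\end{equation}

\medskip\noindent
{\bf Step 2: iteration.}
Let $\mathcal O$ be the neighborhood of $\Gamma^*$ on which
$\|\xi\|+2L|\sigma|<\rho$ and $|\sigma|<r|\om|$, and let $X_0\in\mathcal O$ be
feasible. We claim that for $k=0,1,2,\dots$ the solution exists on $[0,k\tau]$
and
\begin{equation}\label{induction}
 \|\xi(k\tau)\|\le2^{-k}\|\xi_0\|+2L|\sigma| .
\end{equation}
This is clear for $k=0$. If it holds for $k$, then $\|\xi(k\tau)\|<\rho$. The
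system is autonomous and \eqref{step} holds for every heading, so \eqref{step}
applies from time $k\tau$. It extends the solution to time $(k+1)\tau$ and
yields
\[
 \|\xi((k+1)\tau)\|\le\tfrac12\bigl(2^{-k}\|\xi_0\|+2L|\sigma|\bigr)+L|\sigma|,
\]
which is \eqref{induction} for $k+1$.

Given $t\ge0$, take $k=\lfloor t/\tau\rfloor$. By \eqref{dist}, the second
inequality in \eqref{step}, and \eqref{induction},
\[
 \dist\{X(t),\Gamma^*\}\le\|\xi(t)\|+|\sigma|
 \le L\|\xi(k\tau)\|+(L+1)|\sigma|
 \le4L^2\bigl(2^{-t/\tau}\|\xi_0\|+|\sigma|\bigr).
\]
This is \eqref{estimate} with $C=4L^2$ and $\lambda=(\ln2)/\tau$.

Statement 1 follows because $\xi_0$ and $\sigma$ depend continuously on $X_0$
and vanish at $X^*(0)$. In statement 2, feasibility gives $|v|=r|\om|$, and the
bound $|v-r\om|<r|\om|$ excludes $v=-r\om$. Thus $\sigma=0$, and
\eqref{estimate} gives exponential convergence.
\end{proof}

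\section{Proof of Lemma~\ref{lem:example}}
\begin{proof}
Since $x\cos\theta+y\sin\theta=\xi_1\cos\theta+\xi_2\sin\theta$, the feedback
vanishes on $\Gamma^*$. On the invariant subspace $\de\sigma=\de w=0$ of
\eqref{lin}, put $[p_1;p_2]=R(\theta^*(t))^{-1}[\de\xi_1;\de\xi_2]$ and
$p_3=\de\xi_3$. The formula for $\dot\xi$ in Appendix~\ref{app:coord} gives
\[
 \dot p_1=\om p_2-rp_3,\qquad \dot p_2=-\om p_1,\qquad
 \dot p_3=k_1p_1-k_2p_3 .
\]
The characteristic polynomial $s^3+k_2s^2+(\om^2+rk_1)s+k_2\om^2$ is Hurwitz,
because its coefficients are positive and $k_2(\om^2+rk_1)>k_2\om^2$. This
time-invariant system therefore has a strict quadratic Lyapunov function. On the
subspace, $\|p\|$ and $\|\de X_\bot\|$ are equivalent uniformly in time, so (PL)
holds.
\end{proof}

\end{document}
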